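# A PIGEONHOLE PROOF OF FINITENESS OF THE SEMISTOCHASTIC DECOMPOSITION SCHEME

Claude

*Autonomous unpublished manuscript*

This note concerns Tran Quoc Chien's theorem that the semistochastic decomposition scheme for the problem $\sup_{x\in X}\inf_{y\in Y}S(x,y)$ stops with probability 1. As in that theorem, $X$ is an arbitrary nonempty set, $Y\subset\mathbb R^r$ is bounded, and the functions $S(x,\cdot)$ are uniformly equicontinuous. The theorem is derived from the pigeonhole principle and one chain of three inequalities, without probability or limits. The proof bounds the number of iterations for every outcome of the sampling, provided the stopping tolerance exceeds that of the master problem and is at least that of the subproblem.

## 1. INTRODUCTION

Methods that solve a relaxed problem and then add a violated constraint were developed for convex programs by Cheney and Goldstein [1] and Kelley [2]. Blankenship and Falk [3] studied such a method for general problems with infinitely many constraints, and Shimizu and Aiyoshi [4] for min-max problems. We consider the problem

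$$s^*=\sup_{x\in X}\inf_{y\in Y}S(x,y) \tag{1}$$

for a function $S\colon X\times Y\to\mathbb R$, with $X$ and $Y$ nonempty. Here the relaxation replaces $Y$ by a subset, which is enlarged at each step by an approximate minimizer of $S(x,\cdot)$ at the current point $x$.

Tran Quoc Chien [5] added a random point at each step as well, and proved that the resulting scheme stops almost surely. His hypotheses are boundedness of $Y\subset\mathbb R^r$, uniform equicontinuity in $y$, sampling with full support, and an inequality between the tolerances. The proof uses four lemmas, resting on the law of large numbers, a cluster point and a union bound, to show that the random points eventually form a fine net of $Y$. A series of error estimates then verifies the stopping test. We know of no other published proof of this theorem.

Related deterministic methods are usually analysed through convergent subsequences, with $X$ and $Y$ compact and the data jointly continuous (see [6, 7] for inexact subproblems and [8] for games). Mutapcic and Boyd [9] instead count iterations by packing balls around the iterates $x$, which requires a bounded decision set and Lipschitz dependence on $x$. These results do not cover the theorem of [5] as they stand, since there $X$ carries no structure. Closest to our argument are the count in [9] and the termination proof of Bienstock and Sisson [10] for a different algorithm, which uses repetition in a finite net of the adversary's compact parameter set.

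The principle that a retained constraint keeps later iterates away from earlier ones is thus classical, and we do not claim it. Our observation is that, applied to the subproblem solutions alone, it proves the whole theorem of [5]. There is no need to approximate all of $Y$: two subproblem solutions close to each other already force a stop. The four lemmas then become unnecessary, and the error estimates reduce to one line.

## 2. FINITENESS OF THE SCHEME

We begin with the terminology of [5]. A feasible point of a minimization problem is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the infimum. A pair $(x,y)$ is *$\varepsilon$-optimal* for a problem of the form (1) if $y$ is $\varepsilon$-optimal for the inner problem at $x$ and $S(x,y)$ is within $\varepsilon$ of the sup-inf value.

Let $Y\subset\mathbb R^r$. With the iterates indexed, the scheme of [5] reads as follows.

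**Initiation:** Fix tolerances $\varepsilon_1,\varepsilon_2,\varepsilon_3>0$ and a nonempty set $Y_0\subset Y$.

**Iteration** $k=0,1,2,\ldots$

(i) Find an $\varepsilon_1$-optimal pair $(x_k,\bar y_k)\in X\times Y_k$ for the master problem

$$s_k=\sup_{x\in X}\inf_{y\in Y_k}S(x,y).$$

(ii) Find an $\varepsilon_2$-optimal point $y_k\in Y$ for the subproblem $\inf_{y\in Y}S(x_k,y)$. Stop and return $(x_k,y_k)$ if

$$|S(x_k,\bar y_k)-S(x_k,y_k)|\le\varepsilon_3. \tag{2}$$

If (2) fails, draw a sample $v_{k+1}$ of a random vector $v$ and continue with

$$Y_{k+1}=Y_k\cup\{y_k,v_{k+1}\}. \tag{3}$$

As in [5], the description presupposes that the requested approximate solutions exist and that the added samples lie in $Y$, where $S(x,\cdot)$ is defined. By the definition of approximate optimality,

$$S(x_k,\bar y_k)\le S(x_k,y)+\varepsilon_1\qquad\forall y\in Y_k, \tag{4}$$

$$S(x_k,y_k)\le S(x_k,y)+\varepsilon_2\qquad\forall y\in Y. \tag{5}$$

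**Remark 1.** As noted in [5], the returned pair is $\varepsilon$-optimal for (1) whenever $\max\{\varepsilon_2,\varepsilon_1+\varepsilon_3\}\le\varepsilon$. Indeed, at termination

$$S(x_k,y_k)-\varepsilon_2\le\inf_{y\in Y}S(x_k,y)\le s^*\le s_k\le S(x_k,y_k)+\varepsilon_1+\varepsilon_3 .$$

This fact is not needed below.

**Theorem.** *Let $Y\subset\mathbb R^r$ be bounded, let*

$$\forall\xi>0\ \ \exists\delta>0\ \ \forall x\in X\ \ \forall y,y'\in Y:\quad \|y-y'\|\le\delta\ \Rightarrow\ |S(x,y)-S(x,y')|\le\xi, \tag{6}$$

*and let*

$$\varepsilon_1<\varepsilon_3,\qquad \varepsilon_2\le\varepsilon_3. \tag{7}$$

*Then there is an integer $N$, depending only on $Y$, $S$ and $\varepsilon_3-\varepsilon_1$, such that the scheme stops at iteration $N$ at the latest, whatever samples are drawn and whichever approximate solutions are chosen.*

**Proof.** Take $\delta$ from (6) for $\xi=\varepsilon_3-\varepsilon_1$. Cover the bounded set $Y$ by finitely many cubes of diameter $\delta$, and let $N$ be their number.

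If the scheme reaches iteration $N$, then two of the points $y_0,\ldots,y_N$, say $y_j$ and $y_k$ with $j<k$, lie in the same cube. By (3) we have $y_j\in Y_k$. Applying (5) with $y=\bar y_k$, then (4) with $y=y_j$, and then (6), we get

$$S(x_k,y_k)-\varepsilon_2\ \le\ S(x_k,\bar y_k)\ \le\ S(x_k,y_j)+\varepsilon_1\ \le\ S(x_k,y_k)+\varepsilon_3. \tag{8}$$

Since $\varepsilon_2\le\varepsilon_3$, the test (2) is passed at iteration $k\le N$. □

**Remark 2.** The theorem of [5] assumes that $Y$ is bounded, that (6) holds, that $\varepsilon_1+\varepsilon_2<\varepsilon_3$, and that

$$\mathsf P\{v\in Y,\ \|v-y\|\le\delta\}>0\qquad\forall y\in Y,\ \forall\delta>0. \tag{9}$$

It concludes that the scheme is finite with probability 1. The inequality $\varepsilon_1+\varepsilon_2<\varepsilon_3$ implies (7), so that theorem is contained in the one above. Condition (9) and independence of the samples are not needed. The proof also remains valid if some or all of the samples are left out of (3).

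**Remark 3.** The bound is explicit in the Lipschitz case. Let $Y$ lie in a cube with edge $D>0$, and let every $S(x,\cdot)$ have Lipschitz constant $L>0$ in the Euclidean norm. Taking $\delta=(\varepsilon_3-\varepsilon_1)/L$ and a grid of cubes with edge $\delta/\sqrt r$, we may put

$$N=\left\lceil\frac{LD\sqrt r}{\varepsilon_3-\varepsilon_1}\right\rceil^{r}.$$

**Remark 4.** In (8), the point $y_j$ can be replaced by any point of $Y_k$ within distance $\delta$ of $y_k$. In particular, under the hypotheses of the Theorem, the scheme stops by iteration $n$ if $\{v_1,\ldots,v_n\}$ is a $\delta$-net of $Y$. This recovers the stopping mechanism used in [5].

**Remark 5.** Neither inequality in (7) can be relaxed, even if (9) holds and only almost sure finiteness is required. Let $X$ be a single point, $Y$ a bounded interval, $S(x,y)=y$, and $v$ uniformly distributed on $Y$. Then (6) and (9) hold. Steps (i) and (ii) ask only for points $\bar y_k\in Y_k$ and $y_k\in Y$ with

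$$\bar y_k\le\inf Y_k+\varepsilon_1,\qquad y_k\le\inf Y+\varepsilon_2 .$$

(a) If $\varepsilon_2>\varepsilon_3$, take $Y=Y_0=[0,\varepsilon_2]$. The choices $\bar y_k=0$ and $y_k=\varepsilon_2$ are admissible at every iteration and violate (2).

(b) If $\varepsilon_1\ge\varepsilon_3$, take $Y=(0,2\varepsilon_3]$ and $Y_0=[\varepsilon_3,2\varepsilon_3]$. Since $Y_k\setminus Y_0$ is finite, $m_k=\min Y_k$ exists and lies in $(0,\varepsilon_3]$. The choices

$$\bar y_k=m_k+\varepsilon_3\in Y_0,\qquad y_k=\min\{m_k/2,\varepsilon_2\}$$

are admissible, and $\bar y_k-y_k\ge\varepsilon_3+m_k/2$, so (2) fails. A similar halving sequence appears in the counterexample of [6].

In both cases the scheme runs forever for every sequence of samples. Hence (7) describes exactly those positive tolerances for which finiteness is guaranteed for all problems with bounded $Y$ satisfying (6), all initial sets and all admissible choices.
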